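\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\Pa}{\overline{\boldsymbol{P}}}
\newcommand{\Ph}{\underline{\boldsymbol{P}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Loss of Gaussian Inputs in \\ Extremal Inequalities, With Applications}
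\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian input maximizes a weighted sum of output entropies minus one further output entropy, provided that the added channels are ordered and their weights sum to at most one. We determine how far this fails when the added and the subtracted channels form arbitrary finite families, with subtracted weights summing to one. Let $p$ be the dimension and let $\Delta$ be the spread of the subtracted family, an explicit quantity bounded by the capacity difference of any two channels that enclose the family. The worst-case loss of Gaussian inputs lies between $\Delta/4+p/50-6/5$ and $\Delta/4+7p/5$ nats. The upper bound follows from a monotone path that replaces an unordered family of channels by a degraded one. We give two applications with finite-state fading known only at the receivers. The sum capacity of a two-receiver multiple-input multiple-output (MIMO) broadcast channel exceeds the Gaussian evaluation of the K\"orner--Marton bound by at most $p/4$ degrees of freedom, which is best possible for even $p$. In vector Gaussian secure source coding with a fading eavesdropper, Gaussian auxiliaries lose at most $\Delta/4+7p/5$ along each supporting line of the single-letter region, and the factor $1/4$ is again best possible.
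\end{abstract}

\section{Introduction}

Many converse proofs for vector Gaussian networks end with an optimization problem of the form
\begin{equation}
\sup_{X:\,\cov(X)\preceq \bS}\ \sum_{i=1}^{m}\mu_i\, h(X+Z_i)-\sum_{j=1}^{L}\nu_j\, h(X+Z'_j), \label{eq:problem}
\end{equation}
where $X$ takes values in $\mathbb{R}^p$, the noises are Gaussian and independent of $X$, and the weights satisfy
\begin{equation}
\mu_i\ge0,\qquad \sum_i\mu_i\le1,\qquad \nu_j>0,\qquad \sum_j\nu_j=1. \label{eq:weights}
\end{equation}
Liu and Viswanath \cite{LV07} proved that a Gaussian input is optimal when $m=L=1$. The same holds when $L=1$ and the covariances of the $Z_i$ are totally ordered \cite{LLPS10,CHW18}, and for degraded compound channels \cite{WLSSV09}. Xu and Chen \cite{XC21} derived the first two results from a single monotone path. They also applied their path to the MIMO broadcast channel and to secure source coding, with one fixed noise covariance for each receiver.

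Several subtracted terms appear as soon as a receiver's channel is random and unknown to the transmitter. Gaussian inputs are then known to fail. For scalar fading they can be beaten by Hermite perturbations \cite{AZ12}, and layered discrete inputs are used instead \cite{TY12}. With several antennas and finitely many states, interference alignment gains degrees of freedom over them \cite{GJW11,MA10,K11}. Davoodi and Jafar \cite{DJ16} note that several attempted converses are invalid because they apply the extremal inequality in this situation. Matching converses, such as those in \cite{WSK07,K11}, give the degrees of freedom of particular families. We know of no sharp bound on the loss of Gaussian inputs that covers all instances of \eqref{eq:problem}.

This paper gives such a bound. The \emph{loss} of an instance is the supremum \eqref{eq:problem} minus its maximum over Gaussian inputs. Let $\Psi(p,\Delta)$ be the supremum of the loss over instances of dimension $p$ whose subtracted channels have spread at most $\Delta$. The spread is defined in \eqref{eq:spread}. It vanishes when $L=1$, and it is at most the capacity difference between any two channels that enclose the subtracted family in the degradedness order. We prove that, for all $p\ge1$ and $\Delta\ge0$,
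\begin{equation}
\frac{\Delta}{4}+\frac{p}{50}-\frac65\ \le\ \Psi(p,\Delta)\ \le\ \frac{\Delta}{4}+\frac{7p}{5}. \label{eq:headline}
\end{equation}
So Theorems 1 and 2 of \cite{XC21} extend to arbitrary noises, once the Gaussian value is maximized and a correction is added. The correction does not depend on $m$, on $L$ or on the added channels. Its coefficient $1/4$ cannot be lowered, and its second term cannot be made $o(p)$.

The main step is to replace the unordered subtracted channels by a degraded one-parameter family, which solves a matrix fixed-point equation. The path argument follows the tradition of \cite{LV07,WLSSV09,XC21} and of heat-flow proofs of Brascamp--Lieb inequalities \cite{CLL04}. Similar fixed-point equations define scatter estimators \cite{Mar76} and matrix means \cite{LP12}. Against each degraded channel we use the Gaussian input that arrives at its noise level, an idea from \cite{ETW08}.

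Section \ref{sec:upper} proves the upper bound in \eqref{eq:headline}, and Section \ref{sec:lower} proves the lower bound. Sections \ref{sec:bc} and \ref{sec:sc} treat the fading broadcast channel and secure source coding. Section \ref{sec:end} concludes.

\section{Extremal Inequality for Arbitrary Noises}\label{sec:upper}

Logarithms are natural. We describe a channel by its precision matrix $\bG\succeq0$ and write $Y_{\bG}=\bG^{1/2}X+N$, where $N\sim\mathcal{N}(0,\bI)$ is independent of $X$ and of an auxiliary variable $U$. Put
\begin{equation}
f(\bG)=I(X;Y_{\bG}|U),\qquad f_{\bB}(\bG)=\tfrac12\log|\bI+\bB\bG|.
\end{equation}
The second function is the value of the first when $X\sim\mathcal{N}(0,\bB)$ and $U$ is constant. The channel $\bH X+N$ has precision $\bH^T\bH$. If $Z\sim\mathcal{N}(0,\bK)$, then $f(\bK^{-1})=h(X+Z|U)-h(Z)$. Up to a constant, the objective in \eqref{eq:problem} is therefore a special case of
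\begin{equation}
\Phi(X|U)=\sum_{i=1}^{m}\mu_i f(\bF_i)-\sum_{j=1}^{L}\nu_j f(\bG_j).
\end{equation}
We write $\Phi(X)$ when $U$ is constant. We write $\Phi(\bB)$ when $f$ is replaced by $f_{\bB}$, and set $\Phi^*=\max_{0\preceq\bB\preceq\bS}\Phi(\bB)$.

For $\bS\succ0$, let $\bP_j=\bS^{-1}+\bG_j$. The \emph{spread} compares the arithmetic and harmonic means of these matrices:
\begin{equation}
\Pa=\sum_j\nu_j\bP_j,\qquad \Ph=\Big(\sum_j\nu_j\bP_j^{-1}\Big)^{-1},\qquad \Delta=\frac12\log\frac{|\Pa|}{|\Ph|}. \label{eq:spread}
\end{equation}
Convexity of the matrix inverse gives $\Ph\preceq\Pa$, so $\Delta\ge0$. If $0\preceq\bG_-\preceq\bG_j\preceq\bG_+$ for all $j$, then $\bS^{-1}+\bG_-\preceq\Ph$ and $\Pa\preceq\bS^{-1}+\bG_+$. Hence
\begin{equation}
\Delta\le f_{\bS}(\bG_+)-f_{\bS}(\bG_-). \label{eq:envelope}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\bS\succ0$, let $\bF_i,\bG_j\succeq0$ be arbitrary, and let the weights satisfy \eqref{eq:weights}. For every $(U,X)$ with $\cov(X)\preceq\bS$,
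\begin{equation}
\Phi(X|U)\le\Phi^*+\frac{\Delta}{4}+\frac{7p}{5}.
\end{equation}
\end{theorem}

\begin{remark}
Every nonzero signed sum of the $f(\cdot)$ can be brought to the form \eqref{eq:weights}. Divide by the larger of the two total weights, and give any missing subtracted weight to the channel $\bG=0$. That channel then counts in the spread.
\end{remark}

\subsection{Monotone Path Construction}

The path adds one common noise, of covariance $\bL_\gamma^{-1}$, to all of the channels $\bP_j$. The next proposition selects that noise. It is proved in Appendix \ref{app:path}.

\begin{proposition}\label{prop:path}
For each $\gamma\in(0,1)$ there is exactly one $\bL_\gamma\succ0$ such that
\begin{equation}
\sum_j\nu_j\bQ_{j,\gamma}=\gamma\bL_\gamma,\qquad\text{where}\quad \bQ_{j,\gamma}=\big(\bP_j^{-1}+\bL_\gamma^{-1}\big)^{-1}. \label{eq:fixed}
\end{equation}
The map $\gamma\mapsto\bL_\gamma$ is continuously differentiable and nonincreasing in the semidefinite order, and
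\begin{equation}
\frac{1-\gamma}{\gamma}\,\Ph\preceq\bL_\gamma\preceq\frac{1-\gamma}{\gamma}\,\Pa. \label{eq:sandwich}
\end{equation}
\end{proposition}

Define
\begin{equation}
g(\gamma)=\sum_j\nu_jf(\bQ_{j,\gamma})-\gamma f(\bL_\gamma)-\int_\gamma^1f(\bL_t)\,dt-\frac{p\gamma}{2}.
\end{equation}
By Lemma \ref{lem:chain} in Appendix \ref{app:mmse}, the function $f$ is continuous and $0\le f\le f_{\bS}$.

As $\gamma\to0$, \eqref{eq:sandwich} gives $\bQ_{j,\gamma}\to\bP_j$ and $f(\bL_\gamma)=O(\log(1/\gamma))$. Thus
\begin{equation}
g(0+)=\sum_j\nu_jf(\bP_j)-\int_0^1f(\bL_\gamma)\,d\gamma.
\end{equation}
As $\gamma\to1$, both $\bL_\gamma$ and $\bQ_{j,\gamma}$ tend to zero, so $g(1-)=-p/2$.

\subsection{Derivative Evaluation}

Let $\bM(\bG)=\cov(X|Y_{\bG},U)$ be the minimum mean square error (MMSE) matrix, and let a dot denote $d/d\gamma$. By Lemma \ref{lem:grad},
\begin{align}
2\dot g(\gamma)&=\sum_j\nu_j\tr\big\{\bM(\bQ_{j,\gamma})\dot\bQ_{j,\gamma}\big\}-\gamma\tr\big\{\bM(\bL_\gamma)\dot\bL_\gamma\big\}-p\nonumber\\
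&\overset{(a)}\le\tr\Big\{\bM(\bL_\gamma)\Big(\sum_j\nu_j\dot\bQ_{j,\gamma}-\gamma\dot\bL_\gamma\Big)\Big\}-p\nonumber\\
&\overset{(b)}=\tr\big\{\bM(\bL_\gamma)\bL_\gamma\big\}-p\ \overset{(c)}\le\ 0,
\end{align}
where
\begin{enumerate}
\item[(a)] uses $\dot\bQ_{j,\gamma}\preceq0$ and $\bM(\bQ_{j,\gamma})\succeq\bM(\bL_\gamma)$, the latter by Lemma \ref{lem:mmse} and $\bQ_{j,\gamma}\preceq\bL_\gamma$;
\item[(b)] follows by differentiating \eqref{eq:fixed};
\item[(c)] uses $\bM(\bL_\gamma)\preceq\bL_\gamma^{-1}$, again from Lemma \ref{lem:mmse}.
\end{enumerate}
Therefore $g(0+)\ge-p/2$. Lemma \ref{lem:chain} and $\bS^{-1}\preceq\bP_j$ also give
\begin{equation}
f(\bP_j)\le f(\bG_j)+\tfrac12\log|\bI+\bP_j^{-1}\bS^{-1}|\le f(\bG_j)+\tfrac p2\log2.
\end{equation}
Together these bounds yield
\begin{equation}
\int_0^1f(\bL_\gamma)\,d\gamma\le\sum_j\nu_jf(\bG_j)+\frac p2(1+\log2). \label{eq:key1}
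\end{equation}
In words, the degraded family $\{\bL_\gamma\}$ learns on average no more than the original family, up to $O(p)$, whatever the input.

\subsection{Upper Bounds}

Let $\bB_\gamma=(\bS^{-1}+\bL_\gamma)^{-1}$, so that $\bB_\gamma\preceq\bS$. By Lemma \ref{lem:chain},
\begin{equation}
f(\bG)\le f(\bL_\gamma)+f_{\bB_\gamma}(\bG)\qquad\text{for every }\bG\succeq0. \label{eq:genie}
\end{equation}
The information that the input $\mathcal{N}(0,\bB_\gamma)$ gives to the subtracted channels is
\begin{equation}
\delta(\gamma)\triangleq\sum_j\nu_jf_{\bB_\gamma}(\bG_j)=\sum_j\frac{\nu_j}{2}\log\frac{|\bL_\gamma+\bP_j|}{|\bL_\gamma+\bS^{-1}|}\le\sum_j\frac{\nu_j}{2}\log\frac{|\bL_\gamma+\bP_j|}{|\bL_\gamma|}\triangleq\phi(\gamma).
\end{equation}
We integrate $\phi$ exactly. The Woodbury identity and \eqref{eq:fixed} give
\begin{equation}
\sum_j\nu_j(\bL_\gamma+\bP_j)^{-1}=\bL_\gamma^{-1}-\bL_\gamma^{-1}\Big(\sum_j\nu_j\bQ_{j,\gamma}\Big)\bL_\gamma^{-1}=(1-\gamma)\bL_\gamma^{-1}.
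\end{equation}
Hence $\dot\phi=-\frac\gamma2\frac{d}{d\gamma}\log|\bL_\gamma|$. Put
\begin{equation}
\ell(\gamma)=\frac12\log\Big|\frac{\gamma}{1-\gamma}\bL_\gamma\Big|-\frac12\log|\Ph|.
\end{equation}
Then $0\le\ell\le\Delta$ by \eqref{eq:sandwich}, and $\dot\phi=\frac{p}{2(1-\gamma)}-\gamma\dot\ell$. Since $\phi(0+)=0$ and $\ell$ is bounded,
\begin{equation}
\phi(\gamma)=-\frac p2\log(1-\gamma)-\gamma\ell(\gamma)+\int_0^\gamma\ell(t)\,dt.
\end{equation}
One more integration gives
\begin{equation}
\int_0^1\delta(\gamma)\,d\gamma\le\frac p2+\int_0^1(1-2\gamma)\ell(\gamma)\,d\gamma\le\frac p2+\Delta\int_0^{1/2}(1-2\gamma)\,d\gamma=\frac p2+\frac\Delta4. \label{eq:key2}
\end{equation}

Now apply \eqref{eq:genie} to each $\bF_i$. Because $\sum_i\mu_i\le1$ and $f\ge0$,
\begin{equation}
\sum_i\mu_if(\bF_i)\le f(\bL_\gamma)+\Phi(\bB_\gamma)+\delta(\gamma)\le f(\bL_\gamma)+\Phi^*+\delta(\gamma).
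\end{equation}
Integrating over $\gamma$ and using \eqref{eq:key1} and \eqref{eq:key2}, we obtain $\Phi(X|U)\le\Phi^*+\Delta/4+(1+\frac12\log2)p$. Since $1+\frac12\log2<7/5$, Theorem \ref{thm:upper} is proved.

\subsection{Uniform Approximation by Gaussian Inputs}

Theorem \ref{thm:upper} has a dual form, in which one time-sharing of Gaussian inputs imitates a given input on all channels of an interval at once.

\begin{corollary}\label{cor:dual}
Let $\bS\succ0$, $\cov(X)\preceq\bS$ and $0\preceq\bG_-\preceq\bG_+$. There are a random matrix $\bB$ with $0\preceq\bB\preceq\bS$ and a constant $c$ such that, for all $\bG_-\preceq\bG\preceq\bG_+$,
\begin{equation}
\big|f(\bG)-\mathbb{E}f_{\bB}(\bG)-c\big|\le\frac{f_{\bS}(\bG_+)-f_{\bS}(\bG_-)}{8}+\frac{7p}{10}. \label{eq:dual}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $\eta$ be the right side of \eqref{eq:dual}. Consider the game in which a maximizer picks $\bF$ and $\bG$ in the interval, a minimizer picks $\bB$, and the payoff is $(f-f_{\bB})(\bF)-(f-f_{\bB})(\bG)$. The payoff is continuous and both strategy sets are compact. By Theorem \ref{thm:upper} and \eqref{eq:envelope}, every finitely supported mixed strategy of the maximizer has a reply with payoff at most $2\eta$. Uniform continuity extends this to all mixed strategies. The minimax theorem then provides a random $\bB$ for which $f-\mathbb{E}f_{\bB}$ has oscillation at most $2\eta$. Take $c$ to be the midpoint of its range.
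\end{IEEEproof}

\section{Lower Bound on the Loss of Gaussian Inputs}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $p\ge1$ and $\Delta_0\ge0$ there is an instance with $m\le2$, $L=2$, positive definite precisions and spread at most $\Delta_0$, together with an input $X$ satisfying $\cov(X)\preceq\bS$, such that
\begin{equation}
\Phi(X)\ge\Phi^*+\frac{\Delta_0}{4}+\frac{p}{50}-\frac65.
\end{equation}
\end{theorem}

We construct one example for the term $\Delta_0/4$ and one for the term $p/50$, and then take their product.

\subsection{A Scalar Example}

Let $r\ge1$. Take one added channel of precision $r$, and two equally weighted subtracted channels of precisions $1$ and $r^2$:
\begin{equation}
\Phi(X|U)=f(r)-\tfrac12f(1)-\tfrac12f(r^2). \label{eq:scalar}
\end{equation}
By \eqref{eq:envelope}, the spread is at most $\log r$ under any variance constraint. The input below is close to a lattice that the added channel just resolves, in the spirit of \cite{TY12}.

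\begin{lemma}\label{lem:scalar}
In \eqref{eq:scalar}, $\Phi(b)\le0$ for every Gaussian variance $b\ge0$. Let $X$ and $N_0$ be independent standard Gaussian variables, and put
\begin{equation}
V=X+\epsilon N_0,\qquad U=V\bmod d,\qquad d^2=\frac{2\pi e}{1+r},\qquad 0<\epsilon^2\le\frac{1}{10(1+r^2)}.
\end{equation}
Then $\Phi(X|U)\ge\frac14\log r-0.38$.
\end{lemma}

\begin{IEEEproof}
The first claim is the inequality $(1+br)^2\le(1+b)(1+br^2)$.

For the second, the Markov chain $U\to X\to Y_a$ gives, for each precision $a$,
\begin{equation}
f(a)=\tfrac12\log(1+a)-h(U)+h(U|Y_a).
\end{equation}
The terms $h(U)$ cancel in \eqref{eq:scalar}. Given $Y_a$, the variable $V$ is Gaussian with variance $s_a=(1+a)^{-1}+\epsilon^2$. The variable $U$ lies in $[0,d)$, and reduction modulo $d$ does not increase differential entropy. Therefore
\begin{equation}
h(U|Y_1)\le\log d,\qquad h(U|Y_{r^2})\le\frac12\log(2\pi e\,s_{r^2})\le\frac12\log\frac{1.1\cdot2\pi e}{1+r^2}.
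\end{equation}
Let $w$ be the density of $U$ given a value of $Y_r$. By Jensen's inequality and Parseval's identity, its entropy is at least
\begin{equation}
-\log\int_0^dw^2=\log d-\log\sum_{k\in\mathbb{Z}}e^{-4\pi^2k^2s_r/d^2}\ge\log d-\log\sum_{k\in\mathbb{Z}}x^{k^2},
\end{equation}
where $x=e^{-2\pi/e}<0.0992$. The last sum is at most $1+2x+2x^4/(1-x)<1.2$. Substituting the three bounds into \eqref{eq:scalar} gives
\begin{equation}
\Phi(X|U)\ge\frac14\log\frac{1+r}{2}-\log1.2-\frac14\log1.1\ge\frac14\log r-0.38.
\end{equation}
\end{IEEEproof}

The quantity $\Phi(X|U)$ is an average over the values of $U$. So some conditional law of $X$, with finite variance, also attains at least $\frac14\log r-0.38$. Choose a positive variance constraint that this law satisfies. We obtain an instance without an auxiliary variable whose loss is at least $\frac14\log r-0.38$.

\subsection{An Example With One Subtracted Channel}

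In dimension $2n$, let $\bS=\bI$ and
\begin{equation}
\bF_1=4\bI_n\oplus0,\qquad \bF_2=0\oplus4\bI_n,\qquad \mu_1=\mu_2=\tfrac12,\qquad \bG_1=\tfrac25\bI_{2n}.
\end{equation}
For $0\preceq\bB\preceq\bI$ with diagonal blocks $\bB_{11}$ and $\bB_{22}$,
\begin{equation}
\nabla\Phi(\bB)=(\bI+4\bB_{11})^{-1}\oplus(\bI+4\bB_{22})^{-1}-\tfrac15\big(\bI+\tfrac25\bB\big)^{-1}\succeq\tfrac15\bI-\tfrac15\bI=0.
\end{equation}
Hence $\Phi^*=\Phi(\bI)=\frac n2\log5-n\log\frac75$.

Now let $X=(X_0,\xi X_0)$, where $X_0\sim\mathcal{N}(0,\bI_n)$ and $\xi$ is an independent uniform sign. Then $\cov(X)=\bI$ and $f(\bF_1)=f(\bF_2)=\frac n2\log5$. Moreover,
\begin{equation}
f(\bG_1)\le H(\xi)+I(X;Y_{\bG_1}|\xi)=\log2+\frac n2\log\frac95.
\end{equation}
The loss is thus at least $\frac n2\log\frac{49}{45}-\log2\ge\frac{n}{25}-\log2$.

\subsection{Proof of Theorem \ref{thm:lower}}

Consider two instances, the second marked by primes, whose added weights each sum to one. Their \emph{product} has constraint $\bS\oplus\bS'$, added channels $\bF_i\oplus\bF'_k$ with weights $\mu_i\mu'_k$, and subtracted channels $\bG_j\oplus\bG'_l$ with weights $\nu_j\nu'_l$.

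\begin{lemma}\label{lem:product}
The Gaussian maximum of the product is the sum of the two Gaussian maxima.
\end{lemma}

\begin{IEEEproof}
Independent inputs attain the sum. Conversely, let $(X,X')$ be Gaussian with covariance $\bB\preceq\bS\oplus\bS'$. By the chain rule,
\begin{align}
f_{\bB}(\bF_i\oplus\bF'_k)-f_{\bB}(\bG_j\oplus\bF'_k)&=f_{\bB_k}(\bF_i)-f_{\bB_k}(\bG_j),\\
f_{\bB}(\bG_j\oplus\bF'_k)-f_{\bB}(\bG_j\oplus\bG'_l)&=f_{\bB'_j}(\bF'_k)-f_{\bB'_j}(\bG'_l).
\end{align}
Here $\bB_k\preceq\bS$ is the covariance of $X$ given the output of channel $\bF'_k$, and $\bB'_j\preceq\bS'$ is the covariance of $X'$ given the output of channel $\bG_j$. Add the two lines and average over $i,j,k,l$.
\end{IEEEproof}

Take the product of the scalar example with $r=e^{\Delta_0}$ and the second example with $n=\lfloor(p-1)/2\rfloor$, omitting the latter if $n=0$. If one coordinate remains, give it precision one in every channel. The two subtracted precisions differ only in the first coordinate, so the spread is at most $\Delta_0$ by \eqref{eq:envelope}. Use independent inputs in the factors. By Lemma \ref{lem:product}, the loss is at least
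\begin{equation}
\frac{\Delta_0}{4}-0.38+\frac{p-2}{50}-\log2>\frac{\Delta_0}{4}+\frac p{50}-\frac65.
\end{equation}
By the continuity bound in Lemma \ref{lem:chain}, this strict inequality survives adding a small multiple of $\bI$ to the added precisions. All precisions are then positive definite. This proves Theorem \ref{thm:lower}, and with it \eqref{eq:headline}.

\begin{remark}
In the scalar example $\Phi(b)\le0$ for all $b$. Time-sharing and power control among Gaussian inputs therefore recover none of the term $\Delta_0/4$. The same example shows that the factor $1/8$ in Corollary \ref{cor:dual} is best possible. The input of the second example is itself a Gaussian mixture, so the term $p/50$ is proved only against a single Gaussian input, which is the comparison made in \cite{LV07,LLPS10,XC21}.
\end{remark}

\section{Capacity Bounds for the Fading MIMO Gaussian Broadcast Channel}\label{sec:bc}

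\subsection{Problem Statement}

A transmitter with $p$ antennas sends private messages at rates $R_1$ and $R_2$, with average input covariance at most $\bS\succ0$. At each channel use, receiver 1 has precision $\bF_i$ with probability $\alpha_i$, and receiver 2 has precision $\bG_j$ with probability $\nu_j$. There are finitely many states. They are independent over time and are known to the receivers only. We include each receiver's state in its output $Y_1$ or $Y_2$.

\subsection{The Extremal Inequality}

The K\"orner--Marton outer bound \cite[Theorem 5]{M79} places every achievable pair in the closure of the set of pairs satisfying
\begin{equation}
R_2\le I(U;Y_2),\qquad R_1+R_2\le I(X;Y_1|U)+I(U;Y_2) \label{eq:KM}
\end{equation}
for some $U\to X\to(Y_1,Y_2)$ with $\cov(X)\preceq\bS$. For $0\le\mu\le1$, the Gaussian evaluation of the resulting bound on $\mu R_1+R_2$ is
\begin{equation}
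R^*(\bS,\mu)=\sum_j\nu_jf_{\bS}(\bG_j)+\max_{0\preceq\bB\preceq\bS}\Big\{\mu\sum_i\alpha_if_{\bB}(\bF_i)-\sum_j\nu_jf_{\bB}(\bG_j)\Big\}.
\end{equation}
Without fading, this is the true maximum of $\mu R_1+R_2$ \cite{WSS06,LV07}. With fading it need not even be an upper bound. Let $C(\rho)$ denote the sum capacity for $\bS=\rho\bI$.

\begin{theorem}\label{thm:bc}
For $0\le\mu\le1$, every achievable pair satisfies
\begin{equation}
\mu R_1+R_2\le R^*(\bS,\mu)+\frac\Delta4+\frac{7p}{5}. \label{eq:bc}
\end{equation}
In particular, for every fixed channel,
\begin{equation}
\limsup_{\rho\to\infty}\frac{C(\rho)-R^*(\rho\bI,1)}{\frac12\log\rho}\le\frac p4. \label{eq:dof}
\end{equation}
For even $p$, the supremum of the left side of \eqref{eq:dof} over all channels equals $p/4$.
\end{theorem}

\begin{remark}
For $p=2$, a gain of one half degree of freedom is the known effect of real interference alignment \cite{GJW11,MA10,K11}. The example below is an integer version of it. The new assertion is that no finite-state channel, of any dimension, gains more per antenna.
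\end{remark}

\subsection{Proof of Theorem \ref{thm:bc}}

\subsubsection{Upper Bounds}
From \eqref{eq:KM},
\begin{equation}
\mu R_1+R_2\le I(X;Y_2)+\mu I(X;Y_1|U)-I(X;Y_2|U).
\end{equation}
The first term is at most $\sum_j\nu_jf_{\bS}(\bG_j)$. Applying Theorem \ref{thm:upper} to the rest, with $\mu_i=\mu\alpha_i$, proves \eqref{eq:bc}. Taking $\bG_-=0$ and $\bG_+=\sum_j\bG_j$ in \eqref{eq:envelope} gives $\Delta\le\frac p2\log\rho+O(1)$, which proves \eqref{eq:dof}.

\subsubsection{Lower Bounds}
First let $p=2$, and fix integers $q>L\ge2$. Below, $O(1)$ may depend on $q$ and $L$ but not on $\rho$. Receiver 1 has the fixed channel vector $h_0=(1,q)$. Receiver 2 has $h_j=(1,j)$, with $j$ uniform on $\{1,\dots,L\}$.

Any two of the $h_j$ are linearly independent. So there is $c>0$ with $h_j^Th_j+h_k^Th_k\succeq2c\bI$ whenever $j\ne k$. For each $\bB\succeq0$, it follows that $h_j\bB h_j^T\ge c\tr\bB$ for all but at most one $j$. Hence, for $\bB\preceq\rho\bI$ and $\rho\ge1$,
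\begin{equation}
\Phi(\bB)\le\frac12\log\big(1+\|h_0\|^2\tr\bB\big)-\frac{L-1}{2L}\log(1+c\tr\bB)\le\frac1{2L}\log\rho+O(1).
\end{equation}
Thus $R^*(\rho\bI,1)\le(1+\frac1L)\frac12\log\rho+O(1)$.

For achievability, let $n=\lfloor\log\rho/(4\log q)\rfloor$. Let $A=\sum_{t=0}^{n-1}q^{2t}A_t$, where the $A_t$ are independent and uniform on $\{0,\dots,q-1\}^2$. The coordinates of $A$ are independent and lie in $[0,\sqrt\rho]$, so $\cov(A)\preceq\frac\rho4\bI$. Let $A'$ be an independent centered Gaussian vector of variance $\rho/2$ on the kernel of $h_0$. The input $X=A-\mathbb{E}A+A'$ meets the constraint. Two independent random codebooks, with each receiver treating the other signal as noise, achieve $R_1=I(A;Y_1)$ and $R_2=I(A';Y_2)$.

The variable $h_0A$ is uniform on $q^{2n}$ consecutive integers. Receiver 1 observes it in unit noise, and rounding recovers it up to an integer error of bounded entropy. So $R_1\ge\frac12\log\rho-O(1)$. For $j\ge1$, the variable $h_jA$ takes at most $((L+1)q)^n$ values, and $h_j$ does not vanish on the kernel of $h_0$. Therefore
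\begin{equation}
R_2\ge I(A';Y_2|A)-I(A;Y_2|A')\ge\frac12\log\rho-n\log\big((L+1)q\big)-O(1).
\end{equation}
The left side of \eqref{eq:dof} is consequently at least $\frac12-\frac1L-\frac{\log(L+1)}{2\log q}$. This tends to $1/2$ when $q\to\infty$ and then $L\to\infty$.

For even $p$, use $p/2$ parallel copies with independent states. The achievable rates add, and $R^*$ adds by Lemma \ref{lem:product}. This completes the proof.

\begin{remark}
In this two-antenna example, applying the Liu--Viswanath inequality to each state separately bounds the sum capacity only by $2$ degrees of freedom, because any single $h_j$ can be zero-forced. The bound \eqref{eq:bc} gives $3/2+1/L$.
\end{remark}

\section{Vector Gaussian Secure Source Coding With a Fading Eavesdropper}\label{sec:sc}

\subsection{Problem Statement}

An encoder observes $X\sim\mathcal{N}(0,\bK)$ and sends a public message. The legitimate decoder observes $Y=X+N_Y$, with independent Gaussian noise of covariance $\bK_Y$, and must meet the distortion matrix $\bD$. The matrices $\bK$, $\bK_Y$ and $\bD$ are positive definite. The eavesdropper observes $Z=(J,Y_{\bG_J})$. Its state $J$ has law $(\nu_j)$ and is drawn independently for each source symbol.

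Villard and Piantanida \cite[Theorem 3]{VP13} describe the tradeoff between rate $R$ and equivocation $R_e$ by
\begin{equation}
R\ge I(X;V|Y),\qquad R_e\le h(X|V,Y)+I(X;Y|U)-I(X;Z|U), \label{eq:VP}
\end{equation}
where $U\to V\to X\to(Y,Z)$ and $\cov(X|V,Y)\preceq\bD$. Their theorem is stated for finite alphabets. As in \cite{EU13,XC21}, we work with its Gaussian form \eqref{eq:VP}, and our claims concern this single-letter region.

\subsection{The Extremal Inequality}

For $\mu>0$, the infimum of $\mu R-R_e$ over \eqref{eq:VP} is
\begin{equation}
W(\bD,\mu)=\inf_{U,V}\Big\{T(U,V)+\sum_j\nu_jI(X;Y_{\bG_j}|U)\Big\},
\end{equation}
where $T(U,V)=(1+\mu)I(X;V|Y)-h(X|Y)-I(X;Y|U)$. Let $W^*(\bD,\mu)$ be the same infimum over jointly Gaussian $(U,V,X)$. Xu and Chen \cite[Theorem 4]{XC21} proved that $W=W^*$ when $L=1$ and $\bG_1\succ0$. We use their result to treat any number of states.

\begin{theorem}\label{thm:sc}
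Let $\Delta$ be the spread of the eavesdropper's channels for $\bS=\bK$. For every $\bD\succ0$ and $\mu>0$,
\begin{equation}
0\le W^*(\bD,\mu)-W(\bD,\mu)\le\frac\Delta4+\frac{7p}{5}.
\end{equation}
For every $\Delta_0\ge0$ there is a scalar model with $L=2$ and $\Delta\le\Delta_0$ in which $W^*-W\ge\Delta_0/4-2/5$ for all $\mu>0$ and all sufficiently small distortions.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:sc}}

\subsubsection{Upper Bounds}
Clearly $W\le W^*$. Take $\bL_\gamma$ and $\delta(\gamma)$ from Section \ref{sec:upper}, with $\bS=\bK$. They do not depend on $(U,V)$. Averaging \eqref{eq:genie} over the $\bG_j$ shows that every feasible Gaussian pair satisfies
\begin{equation}
T(U,V)+I(X;Y_{\bL_\gamma}|U)\ge W^*(\bD,\mu)-\delta(\gamma). \label{eq:transfer}
\end{equation}
The left side is the objective for a single eavesdropper of precision $\bL_\gamma\succ0$. By \cite[Theorem 4]{XC21}, \eqref{eq:transfer} therefore holds for every feasible pair. Integrate it over $\gamma$, and apply \eqref{eq:key1} and \eqref{eq:key2}. This gives $W\ge W^*-\Delta/4-(1+\frac12\log2)p$.

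\subsubsection{Lower Bounds}
Let $r=e^{\Delta_0}$, $K=1$ and $K_Y=1/r$. Let the eavesdropper have precision $1$ or $r^2$ with equal probability. With $\Phi$ as in \eqref{eq:scalar}, the objective equals
\begin{equation}
\mu h(X|Y)-(1+\mu)h(X|V,Y)-\Phi(X|U).
\end{equation}
Every feasible Gaussian pair has $h(X|V,Y)\le\frac12\log(2\pi eD)$ and, by Lemma \ref{lem:scalar}, $\Phi(X|U)\le0$. For small $D$, take $(U,V)$ from Lemma \ref{lem:scalar}, with $\epsilon$ defined by $D^{-1}=1+r+\epsilon^{-2}$. This pair is feasible. It has $h(X|V,Y)=\frac12\log(2\pi eD)$ and $\Phi(X|U)\ge\Delta_0/4-0.38$, which proves the claim.

\section{Conclusion}\label{sec:end}

Without assumptions on the noises, the extremal inequalities treated in \cite{XC21} hold up to a quarter of the spread of the subtracted channels, plus a term linear in the dimension. Neither the quarter nor the linear order can be improved. The quarter is also sharp for the two fading problems studied here. We have not determined the best coefficient of $p$ in \eqref{eq:headline}, which lies between $1/50$ and $7/5$.

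\appendices

\section{Preliminaries on the MMSE Matrix}\label{app:mmse}

Throughout, $\cov(X)\preceq\bS$, and $\bM(\bG)$ is the covariance of $X-\mathbb{E}[X|Y_{\bG},U]$. The facts below are standard. If $Y_{\bG}$ and $Y_{\bL}$ have independent noises, then $\bG^{1/2}Y_{\bG}+\bL^{1/2}Y_{\bL}$ is a sufficient statistic for $X$. The pair $(Y_{\bG},Y_{\bL})$ is thus equivalent to $Y_{\bG+\bL}$.

\begin{lemma}[\cite{PV06}]\label{lem:grad}
On positive definite matrices, $f$ is differentiable and $\nabla f(\bG)=\frac12\bM(\bG)$.
\end{lemma}

This is de Bruijn's identity written in terms of precision. The conditional form follows by dominated convergence, since the MMSE matrix given $U=u$ is at most $\bG^{-1}$.

\begin{lemma}\label{lem:mmse}
For $\bG,\bL\succeq0$, we have $\bM(\bG+\bL)\preceq\bM(\bL)\preceq(\bS^{-1}+\bL)^{-1}$.
\end{lemma}

\begin{IEEEproof}
An extra observation cannot increase the MMSE matrix. For the second inequality, center $X$ and put $\bB=(\bS^{-1}+\bL)^{-1}$. The estimator $\bB\bL^{1/2}Y_{\bL}$ has error covariance $\bB\bS^{-1}\cov(X)\bS^{-1}\bB+\bB\bL\bB\preceq\bB$.
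\end{IEEEproof}

\begin{lemma}\label{lem:chain}
For $\bG,\bL\succeq0$ and $\bB=(\bS^{-1}+\bL)^{-1}$,
\begin{equation}
f(\bG)\le f(\bG+\bL)\le f(\bL)+f_{\bB}(\bG).
\end{equation}
In particular $0\le f\le f_{\bS}$, and $|f(\bG)-f(\bG')|\le f_{\bS}(\epsilon\bI)$ whenever $-\epsilon\bI\preceq\bG-\bG'\preceq\epsilon\bI$.
\end{lemma}

\begin{IEEEproof}
The first inequality is data processing. By the chain rule, $f(\bG+\bL)-f(\bL)=I(X;Y_{\bG}|Y_{\bL},U)$. The Gaussian maximum entropy bound makes this at most $\frac12\log|\bI+\bG^{1/2}\bM(\bL)\bG^{1/2}|$, and $\bM(\bL)\preceq\bB$ by Lemma \ref{lem:mmse}. Taking $\bL=0$ gives $f\le f_{\bS}$. Finally, $f(\bG)\le f(\bG'+\epsilon\bI)\le f(\bG')+f_{\bS}(\epsilon\bI)$, and the same holds with $\bG$ and $\bG'$ exchanged.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:path}}\label{app:path}

For $\bL\succ0$, put $\bQ_j=(\bP_j^{-1}+\bL^{-1})^{-1}$ and $\mathcal{T}(\bL)=\sum_j\nu_j\bQ_j$. The map $\mathcal{T}$ is smooth and preserves the semidefinite order. For $c>1$,
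\begin{equation}
\mathcal{T}(c\bL)=c\sum_j\nu_j\big(c\bP_j^{-1}+\bL^{-1}\big)^{-1}\prec c\,\mathcal{T}(\bL). \label{eq:subhom}
\end{equation}

\subsubsection{Existence}
Apply convexity of the matrix inverse, first to the definition of $\bQ_j$ and then to $\bQ_j=\bL-\bL(\bL+\bP_j)^{-1}\bL$. This gives
\begin{equation}
\big(\Ph^{-1}+\bL^{-1}\big)^{-1}\preceq\mathcal{T}(\bL)\preceq\big(\Pa^{-1}+\bL^{-1}\big)^{-1}.
\end{equation}
With $a=(1-\gamma)/\gamma$, it follows that $\mathcal{T}(a\Ph)\succeq\gamma a\Ph$ and $\mathcal{T}(a\Pa)\preceq\gamma a\Pa$. So $\mathcal{T}/\gamma$ maps the compact convex set $\{\bL:a\Ph\preceq\bL\preceq a\Pa\}$ into itself. Brouwer's theorem gives a solution of \eqref{eq:fixed} that satisfies \eqref{eq:sandwich}.

\subsubsection{Uniqueness and Monotonicity}
Suppose that $\mathcal{T}(\bL)=\gamma\bL$ and $\mathcal{T}(\bL')=\gamma'\bL'$ with $\gamma'\le\gamma$. Let $c$ be the least number with $\bL\preceq c\bL'$. If $c>1$, then \eqref{eq:subhom} gives
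\begin{equation}
\gamma\bL=\mathcal{T}(\bL)\preceq\mathcal{T}(c\bL')\prec c\gamma'\bL'\preceq c\gamma\bL',
\end{equation}
which contradicts the minimality of $c$. Hence $\bL\preceq\bL'$. This proves monotonicity, and the case $\gamma'=\gamma$ proves uniqueness.

\subsubsection{Differentiability}
The derivative of $\mathcal{T}$ at $\bL=\bL_\gamma$ is the order-preserving linear map
\begin{equation}
\mathcal{D}(\bE)=\sum_j\nu_j\bQ_j\bL^{-1}\bE\bL^{-1}\bQ_j
\end{equation}
on symmetric matrices. Since $\bL^{-1}\prec\bQ_j^{-1}$, we have $\mathcal{D}(\bL)\prec\mathcal{T}(\bL)=\gamma\bL$. So $\mathcal{D}$ has operator norm less than $\gamma$ for the norm $\|\bE\|=\min\{c:-c\bL\preceq\bE\preceq c\bL\}$, and $\gamma\,\mathrm{Id}-\mathcal{D}$ is invertible. The implicit function theorem and uniqueness show that $\bL_\gamma$ is continuously differentiable.

\end{document}
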